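# The Exact Smoothness of the Value Function in Smooth Concave Control of Jump Diffusions and an Application to Finance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many derivatives of the value function are guaranteed by Arrow's concavity condition. The control acts on the drift and on the coefficient of a Lévy martingale $L$ which has jumps and moments of all orders. The terminal reward and the maximized Hamiltonian may be random, are concave in the state, and have bounded derivatives of every order $\ge2$. For $s>2$, all such problems have a value function of Hölder smoothness $s$ in the state if and only if $L$ has no Gaussian part and its Lévy measure satisfies $\nu(|z|>r)=o(r^{-s/(s-1)})$ as $r\to0$. The critical order is therefore conjugate to the Blumenthal–Getoor index of $L$, and it is the same for deterministic data. We also treat dynamic programming and a hedging problem.

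**Key words and phrases:** Jump diffusions, Arrow's condition, smoothness of the value function, Blumenthal–Getoor index, dynamic programming.

**MSC (2020):** 93E20, 49N60, 60G51, 60H10, 91G10.

**JEL classification:** C61, G11.

## 0 Introduction

This paper asks when the concavity that makes the maximum principle sufficient also makes the value function smooth. The answer depends on the small jumps of the controlled noise.

Framstad, Øksendal and Sulem [7] proved that Arrow's condition makes the maximum principle sufficient for jump diffusions. They also expressed the adjoint processes through the value function $V$, assuming that $V\in C^{1,3}$ and that an optimal Markov control exists. These assumptions are still made in recent work, see Dupret and Cheridito [6]. They are hard to check, because the Hamilton–Jacobi–Bellman (HJB) equation is fully nonlinear, nonlocal and degenerate.

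For degenerate *diffusions* the general theory gives bounded second derivatives (Krylov [11]). Under concavity, twice differentiability was proved by Kramkov and Sîrbu [10] for optimal investment and by Bensoussan, Huang, Tang and Yam [3], [4] for controlled volatility. Fromm [8] constructs higher derivatives for Brownian forward-backward systems on a maximal time interval. With jumps, Li and Wei [12] obtain $L^m$ estimates for such systems when the horizon and the coupling in the noise coefficients are small. In deterministic concave problems with infinite horizon, third derivatives can fail to exist (Araujo [2]). We know of no earlier result that finds the order of smoothness when jump sizes are controlled.

We consider the *smooth concave* problems defined in Section 1. They satisfy Arrow's condition for all values of the adjoint variables, and the terminal reward and maximized Hamiltonian have bounded derivatives of order $\geq2$. There is no ellipticity or smallness assumption. Suppose the controlled noise has jumps and all moments, and let $\beta\in[0,2]$ be its Blumenthal–Getoor index. Theorem 1.1 gives a necessary and sufficient condition for smoothness of each order $s>2$. Together with Theorem 2.4 it yields:

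- If $\beta\le1$, then $V$ is $C^\infty$ in the state.
- If $1<\beta<2$, then $V$ has every order of smoothness below $\beta/(\beta-1)$. There is a problem with deterministic data that has no order above it.
- If $\beta=2$, as when the control multiplies both a Brownian motion and jumps, then $\nabla_xV$ is Lipschitz. Even for deterministic data, $V$ need not have a Hölder continuous Hessian.

For continuous deterministic data, the hypothesis $V\in C^{1,3}$ of [7] therefore always holds when $\beta<3/2$ (Theorem 3.1), and it can fail when $\beta>3/2$. At the endpoint $s=\beta/(\beta-1)$ our counterexample uses random data. Noise without jumps is not treated.

The proof rests on one observation: at a large jump of the linearized state, concavity gives the jump of the linearized adjoint a favourable sign. As an illustration we apply the result to hedging under a convex loss in a pure jump market.

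## 1 The smoothness theorem

Let $B$ be a $d$-dimensional Brownian motion and $L$ an independent $\mathbf R^\ell$-valued Lévy process with mean zero. Let $\{\mathcal F_t\}$ be their augmented filtration. We write $\nu$ for the Lévy measure of $L$ and $\tilde N$ for its compensated jump measure, and assume throughout that

$$\nu\ne0,\qquad \int_{|z|>1}|z|^m\,d\nu(z)<\infty\quad\text{for all }m. \tag{1}$$

The *index* $\beta$ is $2$ if $L$ has a Gaussian part, and $\inf\{a>0:\int_{|z|\le1}|z|^ad\nu<\infty\}$ otherwise [5]. For $m>1$ we put $m'=m/(m-1)$, and we set $\beta'=\infty$ if $\beta\le1$.

The state in $\mathbf R^n$ obeys

$$dX(t)=b(t,X,u)\,dt+\eta(t,X,u)\,dL(t)+\sigma(t,X)\,dB(t). \tag{2}$$

Left limits are understood in all integrands. Controlled Brownian terms enter through the Gaussian part of $L$. A control is *admissible* if it is predictable, square integrable, and takes values in a given closed subset $U$ of a Euclidean space. The *value function* is

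$$V(t,x)=\sup_u\,\mathbb E\Big[\int_t^Tf(\tau,X(\tau),u(\tau))\,d\tau+g(X(T))\Big],\qquad X(t)=x. \tag{3}$$

The data may be random. We assume that $b,\eta,f$ are predictable and continuous in $(x,u)$, that $b,\eta$ are uniformly Lipschitz in $x$, and that $|b|^2+|\eta|^2+|f|\le C(1+|x|^2+|u|^2)$. The function $\sigma$ is affine in $x$ with bounded predictable coefficients, and $g$ is $\mathcal F_T$-measurable.

Write $y=(p,\zeta)\in\mathbf R^n\times\mathbf R^{n\times\ell}$ and $Y=(p,\zeta,q)$ with $q\in\mathbf R^{n\times d}$. A dot denotes the Euclidean product of vectors or matrices. The *maximized Hamiltonian* is

$$\hat H(t,x,Y)=h(t,x,y)+\sigma(t,x)\cdot q,\qquad h(t,x,y)=\max_{u\in U}\{f+b\cdot p+\eta\cdot\zeta\}. \tag{4}$$

For pure jump $L$ this is the Hamiltonian of [7], with $\zeta=\int r(z)z^\top d\nu$. We call the problem *smooth concave* if the following hold.

- **(A1)** The maximum in (4) is attained at a predictable $\hat u(t,x,y)$, continuous in $(x,y)$, with $|\hat u|\le C(1+|x|+|y|)$.
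- **(A2)** The function $g$ is concave, and $h(t,\cdot,y)$ is concave for all $t,y$ (Arrow's condition).
- **(A3)** The functions $g$ and $h(t,\cdot,\cdot)$ are $C^\infty$, and each of their derivatives of order $\ge2$ is bounded by a constant. Moreover $g(0)\in L^1$ and $\nabla g(0)\in L^2$.

It follows that $h$ is convex in $y$, that $\nabla h(t,0,0)$ is bounded, and that $\hat H_Y=(b,\eta,\sigma)$ evaluated at $\hat u$.

Let $k$ be the largest integer strictly below $s$. We write $\mathrm{Lip}(s)$ for the class of $C^k$ functions whose $k$th derivatives are locally Hölder continuous with exponent $s-k\in(0,1]$.

**Theorem 1.1.** *Assume (1) and let $s>2$. The following are equivalent.*

*(i) $L$ has no Gaussian part, and*
$$\lim_{r\to0}\,r^{s/(s-1)}\,\nu(|z|>r)=0. \tag{5}$$

*(ii) For every smooth concave problem driven by $L$, in any dimension, $V(t,\cdot)\in\mathrm{Lip}(s)$ for all $t$.*

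*When (i) holds, the $x$-derivatives of $V$ of orders $2,\dots,k$ and the Hölder constant of $D_x^kV$ are bounded on $[0,T]\times\mathbf R^n$.*

**Remark 1.2.** Condition (i) holds if $s<\beta'$ and fails if $s>\beta'$. Conditions (A1)–(A3) hold, for example, if $g$ is as stated, the control is unconstrained, $b,\eta$ are affine in $(x,u)$, and $f$ is jointly concave and uniformly concave in $u$, with bounded derivatives of order $\ge2$. Binding control constraints usually violate (A3).

We prove (i) $\Rightarrow$ (ii) here, and the converse in Section 2.

Put $Z(t)=(t,L(t),B(t))$. Suppose $dp=-\varphi\,dt+dM$, where $M$ is a square integrable martingale. Define $\zeta$ and $q$ by $d\langle M,L\rangle=\zeta\,dt$ and $d\langle M,B\rangle=q\,dt$, and put $Y=(p,\zeta,q)$. Then $(|\zeta|^2+|q|^2)dt\le C\,d\langle M\rangle$. If $dX=v\,dZ$ and all terms are square integrable, integration by parts shows that

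$$p\cdot X-\int(v\cdot Y-\varphi\cdot X)\,dt\quad\text{is a martingale.} \tag{6}$$

On an interval $[t_0,T]$, the maximum principle leads to the system

$$dX=\hat H_Y(t,X,Y)\,dZ,\quad dp=-\hat H_x(t,X,Y)\,dt+dM,\quad X(t_0)=x,\quad p(T)=\nabla g(X(T)). \tag{7}$$

We also need linear systems with *sources* $\alpha,\gamma,\xi$:

$$\begin{aligned}dX&=v\,dZ,& v&=A_{21}X+A_{22}Y+\alpha,& X(t_0)&=x,\\ dp&=-\varphi\,dt+dM,& \varphi&=A_{11}X+A_{21}^*Y+\gamma,& p(T)&=GX(T)+\xi.\end{aligned} \tag{8}$$

Here the $A_{ij}$ are predictable, $G$ is $\mathcal F_T$-measurable, and all are bounded by a constant $K$. The operators $A_{11}\le0$, $A_{22}\ge0$ and $G\le0$ are symmetric, and $A_{22}Y$ does not depend on $q$.

Sources can be added to (7) in the same three places. The difference of two solutions then solves a system (8), whose coefficients are averages of the Hessians of $\hat H$ and $g$. Put

$$\Xi^2=|\xi|^2+\int_{t_0}^T(|\alpha|^2+|\gamma|^2)\,dt,\qquad S(t)=\mathbb E[\Xi^2\mid\mathcal F_t]^{1/2}.$$

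We need two auxiliary results. The first uses the continuation method of Hu and Peng [9].

**Lemma 1.3.** *For square integrable sources and $x\in L^2(\mathcal F_{t_0})$, the systems (7) and (8) have unique square integrable solutions. For (8) we have*

$$\mathbb E\Big[\sup_{[t,T]}|X|^2+\int_t^T(|v|^2+|Y|^2)\,d\tau\,\Big|\,\mathcal F_t\Big]\le C_0(|X(t)|+S(t))^2, \tag{9}$$

*and, almost surely at all times,*

$$|p|\le C_0(|X|+S),\qquad p\cdot X\le C_0S(|X|+S). \tag{10}$$

*The constant $C_0$ depends only on $K$, $T$, the dimensions and the noise.*

**Proof.** Let $\mathcal N^2$ be $|p(t)|^2$ plus the left side of (9), and let $\mathcal D^2=\mathbb E[\int_t^TA_{22}Y\cdot Y\,d\tau\mid\mathcal F_t]$. Since $|A_{22}Y|^2\le KA_{22}Y\cdot Y$, the standard $L^2$ estimates for the forward and then the backward equation give
$$\mathcal N\le C(|X(t)|+S(t)+\mathcal D).$$
By (6) and the signs of $A_{11}$ and $G$,
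$$p(t)\cdot X(t)+\mathcal D^2\le CS(t)\,\mathcal N.$$
Hence $\mathcal D^2\le C(|X(t)|+S(t))\mathcal N$, and so $\mathcal N\le C(|X(t)|+S(t))$. This proves (9), and (10) follows by right continuity. Uniqueness follows from (9).

For existence, replace $(\hat H,g)$ by $(\theta\hat H,\theta g)$ with $0\le\theta\le1$. At $\theta=0$ the system is decoupled, and solvable for all sources. Suppose this is true at $\theta$. Given $(X,Y)$, add $\delta\nabla\hat H(t,X,Y)$ and $\delta\nabla g(X(T))$ to the sources and solve. By (9), this map is a contraction for $\delta\le\delta_0$, with $\delta_0$ independent of $\theta$. Finitely many steps reach $\theta=1$. The same argument applies to (8). $\square$

The second result is the main estimate.

**Lemma 1.4.** *Assume (i) of Theorem 1.1 and let $x\in\mathbf R^n$. Suppose either that $2<m<s$, or that $m=s$ and the sources vanish. Then the solution of (8) satisfies*

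$$\mathbb E\Big[\sup|X|^m+\int_{t_0}^T(|v|^m+|y|^m)dt\Big]\le C|x|^m+C\,\mathbb E\Big[|\xi|^m+\int_{t_0}^T(|\alpha|^m+|\gamma|^m)dt\Big], \tag{11}$$

*where $C$ depends on the coefficients only through $K$.*

**Proof.** We may assume that the right side is finite. Doob's inequality gives $\mathbb E\sup S^m\le C\,\mathbb E\,\Xi^m$. By martingale representation,
$$dM=q\,dB+\int r(t,z)\tilde N(dt,dz),\qquad \zeta=\int r(t,z)z^\top d\nu.$$
Split $v=(v_0,v_1,v_2)$ according to $Z=(t,L,B)$, and put $j(t,z)=v_1(t)z$. When $L$ jumps by $z$, the state jumps by $j$ and $p$ jumps by $r$. With $0/0=0$, define the predictable quantities

$$\rho(t,z)=\max\Big\{0,\ |r|-C_0|j|,\ \frac{r\cdot j}{|j|}\Big\}\le|r|,\qquad R(t)=\int|z|\rho(t,z)\,d\nu. \tag{12}$$

*Step 1: $R$ controls $v$ and $y$.* By (12), we have $|\zeta|\le C|v|+R$ and $v_1\cdot\zeta=\int j\cdot r\,d\nu\le|v|R$. Put $e=A_{21}X+\alpha$, so that $v-e=A_{22}Y$. By symmetry, $A_{22}Y$ has no $B$-component. Therefore
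$$|v-e|^2\le K\big[(v_0-e_0)\cdot p+(v_1-e_1)\cdot\zeta\big]\le K\big[|v-e||p|+|v|R+|e|(C|v|+R)\big].$$
Together with (10) this gives

$$|v|+|y|\le C(|X|+S+|\alpha|+R). \tag{13}$$

*Step 2: a bound on $\rho$ that does not involve $j$.* At a jump time put $a=|X(t^-)|+S(t^-)+S(t)$. By (10), we have $|r|\le C_0|j|+2C_0a$ and
$$r\cdot j=p(t)\cdot X(t)-p(t)\cdot X(t^-)-p(t^-)\cdot j\le3C_0a(|j|+a).$$
To estimate $r\cdot j/|j|$, use the first bound if $|j|<a$ and the second if $|j|\ge a$. We get

$$\rho(t,\Delta L(t))\le6C_0\big(|X(t^-)|+S(t^-)+S(t)\big). \tag{14}$$

*Step 3: an estimate of $R$.* Write $X^*_\tau=\sup_{t\le\tau}|X(t)|$. We claim that for every $\varepsilon>0$ and every stopping time $\tau$,

$$\mathbb E\int_{t_0}^\tau R^mdt\le\varepsilon\,\mathbb E\big[(X_\tau^*)^m+[M]_\tau^{m/2}\big]+C_\varepsilon\,\mathbb E\Big[\int_{t_0}^\tau|X|^mdt+\Xi^m\Big]. \tag{15}$$

First let $m<s$. Then $m'>s'$, so (5) gives $\int|z|^{m'}d\nu<\infty$. By Hölder's inequality, for small $\delta=\delta(\varepsilon)$,

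$$R^m\le\varepsilon\int\rho^md\nu+C\int_{|z|>\delta}\rho^md\nu. \tag{16a}$$

The first term contributes at most $\varepsilon\,\mathbb E\sum_{t\le\tau}|\Delta M|^m\le\varepsilon\,\mathbb E[M]_\tau^{m/2}$. By (14) and compensation, the second contributes at most
$$C\nu(|z|>\delta)\,\mathbb E\int_{t_0}^\tau(|X|^m+S^m)\,dt+C\,\mathbb E\sum_tS(t)^m\mathbf 1_{\{S(t)>2S(t^-)\}}.$$
To bound the last sum, let $F(a)=|a|^{m/2}$. For $\tilde a>4a\ge0$ we have $F(\tilde a)-F(a)-F'(a)(\tilde a-a)\ge cF(\tilde a)$, by homogeneity and strict convexity. Apply the Meyer–Itô formula [13, Chapter IV] to the convex function $F$ and the martingale $S^2$, and localize. This bounds the expected sum by $C\,\mathbb E\,\Xi^m$, and (15) follows.

Now let $m=s$ and $S=0$. Then (14) gives $\rho\le6C_0|X(t^-)|$ almost everywhere. Since $1<s'<2$, condition (5) implies, as $\delta\to0$,
$$\int_{|z|\le\delta}|z|^2d\nu=o(\delta^{2-s'}),\qquad\int_{|z|>\delta}|z|\,d\nu=o(\delta^{1-s'}).$$
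Let $0\le\varrho(z)\le1$ and $Q=\int\varrho^2d\nu$. Split $\int|z|\varrho\,d\nu$ at $\delta=(1+Q)^{-1/s'}$, and use the Cauchy–Schwarz inequality on the small jumps. Both parts are bounded for bounded $Q$, and are $o(Q^{1/s})$ as $Q\to\infty$, uniformly in $\varrho$. Hence $(\int|z|\varrho\,d\nu)^s\le\varepsilon Q+C_\varepsilon$. After rescaling,

$$R^s\le\varepsilon|X|^{s-2}\int\rho^2d\nu+C_\varepsilon|X|^s. \tag{16b}$$

Now (15) follows from $\rho\le|r|$, Young's inequality and $\mathbb E\langle M\rangle_\tau^{m/2}\le C\,\mathbb E[M]_\tau^{m/2}$.

*Step 4: conclusion.* For integers $i>|x|$ let $\tau_i=\inf\{t:|X(t)|+[M]_t\ge i\}\wedge T$, and take $\tau=\tau_i\wedge t$. The values of $\rho^2$ at the jumps before $\tau_i$ sum to at most $i$, and the value at $\tau_i$ is bounded by (14). So (16a) or (16b) gives $\mathbb E\int_{t_0}^\tau R^mdt<\infty$. By (13) and Kunita's inequality [1, Theorem 4.4.23],

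$$\mathbb E(X_\tau^*)^m\le C|x|^m+C\,\mathbb E\int_{t_0}^\tau|v|^mdt<\infty. \tag{17}$$

Thus $p_\tau^*\in L^m$ by (10), and $[M]_\tau\le i+4(p_\tau^*)^2$ lies in $L^{m/2}$. Next,
$$[M]_\tau=|p(\tau)|^2-|p(t_0)|^2+2\int_{t_0}^\tau p\cdot\varphi\,dt-2\int_{t_0}^\tau p\cdot dM,$$
where $\int_{t_0}^\tau|\varphi|dt\le C(X_\tau^*+p_\tau^*+\Xi+\langle M\rangle_\tau^{1/2})$. The Burkholder–Davis–Gundy and Young inequalities, with (10), give
$$\mathbb E[M]_\tau^{m/2}\le C\,\mathbb E\big[(X_\tau^*)^m+\Xi^m\big].$$
Insert this bound, (13) and (15) into (17). The constants $C$ do not depend on $\varepsilon$, so for small $\varepsilon$ the term $C\varepsilon\,\mathbb E(X_\tau^*)^m$ can be absorbed. Gronwall's lemma then bounds $\mathbb E(X^*_{\tau_i})^m$ by the right side of (11). Let $i\to\infty$ and use (15) and (13) once more. $\square$

**Proof of Theorem 1.1, (i) $\Rightarrow$ (ii).** Fix $t_0$. For $d\tilde X=\tilde v\,dZ$ and square integrable $\tilde v,\tilde Y$, define the *action*
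$$I(\tilde X,\tilde Y)=\mathbb E\Big[g(\tilde X(T))+\int_{t_0}^T\{\hat H(t,\tilde X,\tilde Y)-\tilde v\cdot\tilde Y\}dt\Big].$$
Let $(X,Y)$ solve (7) from $x$, with $v=\hat H_Y$, and let $\tilde X(t_0)=\tilde x$. By (6),

$$I(\tilde X,\tilde Y)-I(X,Y)-\mathbb Ep(t_0)\cdot(\tilde x-x)=\mathbb E\Big[\mathcal R_g+\int_{t_0}^T\{\mathcal R_H-(\tilde v-v)\cdot(\tilde Y-Y)\}dt\Big]. \tag{18}$$

Here $\mathcal R_g$ and $\mathcal R_H$ are the first order Taylor remainders of $g$ and $\hat H$ about the solution.

If $\tilde Y=Y$, both remainders are nonpositive by (A2). The reward of an admissible control with state $\tilde X$ is at most $I(\tilde X,Y)$, and equality holds for $\hat u(t,X,y)$. So this control is optimal and $V(t_0,x)=I(X,Y)$. This is the verification argument of [7].

Taking for $(\tilde X,\tilde Y)$ the solution from $\tilde x$, we get from (18) and (9)

$$-C|\tilde x-x|^2\le V(t_0,\tilde x)-V(t_0,x)-\mathbb Ep(t_0)\cdot(\tilde x-x)\le0. \tag{19}$$

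Thus, whatever the index, $V(t_0,\cdot)$ is concave and its gradient $\mathbb Ep(t_0)$ is Lipschitz.

The right side of (18) is quadratic. Hence an expansion of the solution to order $s/2$ gives the value to order $s$, as in Wigner's $2n+1$ rule of perturbation theory. Let $k_0$ be the largest integer strictly below $s/2$.

We use an elementary bound. Let $\iota\in\{1,2\}$, let $F$ have bounded derivatives of all orders $\ge\iota$, and let $\theta>\iota k_0$. For vectors $w_0,\dots,w_{k_0}$, put $N=\max_{i\ge1}|w_i|^{1/i}$ and $\Phi(\lambda)=F(\sum_i\lambda^iw_i)$. Then

$$\Big|\Phi(1)-\sum_{j<\theta}\frac{\Phi^{(j)}(0)}{j!}\Big|\le CN^\theta. \tag{20}$$

Indeed, we may subtract from $F$ its Taylor polynomial of order $\iota-1$ at $w_0$. If $N\le1$, then $|\Phi^{(j)}|\le CN^j$ on $[0,1]$ and Taylor's formula applies. If $N>1$, then $|\Phi(1)|\le CN^{\iota k_0}$ and $|\Phi^{(j)}(0)|\le CN^j$.

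Let $(X_0,Y_0)$ solve (7) from $x$, and let $e\in\mathbf R^n$. For $i=1,\dots,k_0$ let $(X_i,Y_i)$ solve (8) with the following data.

- The coefficients are the Hessians of $\hat H$ and $g$ along $(X_0,Y_0)$.
- The initial value is $e$ for $i=1$, and $0$ for $i>1$.
- The sources are the Taylor coefficients of $\lambda^i$ in $\nabla\hat H(t,\sum_{j<i}\lambda^j(X_j,Y_j))$ and $\nabla g(\sum_{j<i}\lambda^jX_j(T))$.

For $i=1$ the sources vanish. For $i>1$ they do not involve the $q_j$, because $\sigma\cdot q$ is a quadratic polynomial. With $w_j=(X_j,y_j)$, the running sources are bounded by $C\max_{1\le j<i}|w_j|^{i/j}$. The terminal source has the same bound with $X_j(T)$ in place of $w_j$. Induction and Lemma 1.4 with $m=s/i>2$ give

$$\mathbb E\Big[|X_i(T)|^{s/i}+\int_{t_0}^T|w_i|^{s/i}dt\Big]\le C|e|^s. \tag{21}$$

By linearity, $(X_i,Y_i)$ is a homogeneous polynomial of degree $i$ in $e$.

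Put $(\tilde X,\tilde Y)=\sum_{i=0}^{k_0}(X_i,Y_i)$. Apply (20) to $\nabla h$ and $\nabla g$ with $\theta=s/2$. By (21), the pair $(\tilde X,\tilde Y)$ solves (7) from $x+e$ with sources of $L^2$ norm at most $C|e|^{s/2}$. Comparing it with the exact solution by (9) and (18), we get
$$|V(t_0,x+e)-I(\tilde X,\tilde Y)|\le C|e|^s.$$
Next apply (20) to $h$ and $g$ with $\theta=s$. The other terms of $I$, namely $\sigma\cdot\tilde q$ and $\tilde v\cdot\tilde Y$, are polynomials in $e$ of degree at most $2k_0<s$. So there is a polynomial $P_x$ of degree at most $k$ such that

$$|V(t_0,\tilde x)-P_x(\tilde x)|\le C|\tilde x-x|^s\quad\text{for all }\tilde x, \tag{22}$$

with $C$ independent of $(t_0,x)$.

Finally let $\delta=|\tilde x-x|$. By (22), $|P_x-P_{\tilde x}|\le C\delta^s$ on the ball of radius $\delta$ about $\tilde x$. Hence $|D^j(P_x-P_{\tilde x})(\tilde x)|\le C\delta^{s-j}$ for $j\le k$. For $j<k$, this says that $x\mapsto(D^jP_x)(x)$ has derivative $(D^{j+1}P_x)(x)$. For $j=k$, it is the required Hölder bound. The second derivatives are bounded by (19), and the remaining ones by interpolation. $\square$

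## 2 Necessity of the jump condition

We give two examples. Each is driven by one linear combination of the components of $L$. In this section we call that scalar process $L$, and normalize it by $\mathbb EL(1)^2=1$.

Both examples perturb a quadratic problem:

$$dx=\kappa(t)u\,dL,\qquad\text{minimize }\ J_0(u)=\mathbb E\Big[\int_0^T|u|^2dt+x(T)^\top Gx(T)\Big]. \tag{23}$$

Here $\kappa\in[0,1]$ is predictable, and $G\ge\frac12I$ is a bounded symmetric random matrix. Let $D$ be the optimal terminal state when $x(0)$ is a given unit vector $e$. We add a terminal cost $\Psi(\omega,x)$ satisfying

$$\tfrac12\mathbf 1_{\{|x|\ge1\}}\le\Psi\le3|x|^2\mathbf 1_{\{|x|>1/2\}}. \tag{24}$$

One such function is $\Psi_0(x)=F(|x|^2)$, where $F$ is smooth and convex, $F=0$ on $[0,\frac14]$, and $F(a)=2a-1$ for $a\ge\frac34$.

**Lemma 2.1.** *Let $W(\varepsilon)=\inf_u\{J_0(u)+\mathbb E\Psi(x(T))\}$, where $x(0)=\varepsilon e$. Suppose that*

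$$\sup_{\lambda>0}\lambda^s\,\mathbb P(|D|\ge\lambda)=\infty, \tag{25a}$$

$$\mathbb E[|D|^2;|D|>\lambda_j]\le\lambda_j^{-j}\quad\text{for some sequence }\lambda_j\to\infty. \tag{25b}$$

*Then $W$ is not of class $\mathrm{Lip}(s)$ near $0$.*

**Proof.** Let $J^*$ be the minimum in (23) from $e$. Expanding the quadratic functional about its minimizer gives $J_0(u)\ge\varepsilon^2J^*+\frac12\mathbb E|x(T)-\varepsilon D|^2$. If $|\varepsilon D|\ge2$, then $|x(T)|\ge1$ or $|x(T)-\varepsilon D|\ge1$. This gives the lower bound in
$$\tfrac12\mathbb P(|\varepsilon D|\ge2)\le W(\varepsilon)-\varepsilon^2J^*\le3\varepsilon^2\,\mathbb E[|D|^2;|\varepsilon D|>\tfrac12].$$
The upper bound comes from using the optimal control of (23).

Suppose $W\in\mathrm{Lip}(s)$. Then the middle term is a polynomial of degree $<s$ plus $O(|\varepsilon|^s)$. Taking $\varepsilon=1/(2\lambda_j)$ in the upper bound shows that the polynomial vanishes. The lower bound then contradicts (25a). $\square$

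**Example 2.2 (Random data).** Suppose there is no Gaussian part and (5) fails. After choosing a component and a sign, we have $\nu((r,\infty))\ge2c_0r^{-s'}$ along a sequence $r\to0$, with $c_0>0$. Below, $r$ is taken from this sequence.

Fix $z_0>0$ such that $E=(z_0,\infty)$ has $\nu(E)>0$. Fix $N\ge1$ so large that
$$4^{-s-1}(z_0/3)^s\nu(E)(c_0N)^{s-1}\ge4,$$
and then $\delta\in(0,z_0)$ with $N\int_{(0,\delta]}z^2d\nu\le1$. Put
$$A=(r,\delta],\qquad a=\nu(A),\qquad K=Nra/4,\qquad\tau=1/(4Na).$$
As $r\to0$ we have $K\to\infty$, $\tau\to0$ and $K^2\tau\to0$. For small $r$ we also have $a\ge c_0r^{-s'}$, and so

$$\tfrac12\nu(E)\,\tau\,(Kz_0/3)^s\ge2. \tag{26}$$

*One block.* Fix an integer $k\geq1$ and let $r$ be small. Put
$$\Gamma(\Pi,z)=N\mathbf 1_A(z)+(2-\Pi)\mathbf 1_E(z),\qquad\Lambda=\int z\Gamma\,d\nu,\qquad \Sigma=\int z^2(\Pi+\Gamma)\,d\nu.$$
Starting at time $T/2$ from $\Pi=2$ and $x=1$, solve
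$$d\Pi=K\Lambda\,dt+\int\Gamma\,\tilde N(dt,dz),\qquad dx=-Kx\,dL.$$
Stop both processes when $\Pi$ reaches $1$, when a jump in $A$ occurs, or at time $T/2+k\tau$, whichever comes first.

For small $r$ and $\Pi\in[1,2]$, the Cauchy–Schwarz inequality gives $K\Lambda\le\frac12N^2(\int_Az\,d\nu)^2\le\frac12Na$. So between jumps, $\Pi$ decreases at speed at most $2Na=1/(2\tau)$. A jump in $E$ resets it to $2$. Hence $G:=\Pi(T)\in[1,N+2]$.

Before stopping we have $\Lambda\ge4K$ and $\Sigma\le3$. We may therefore put $\kappa^2=K/(\Lambda-K\Sigma)\le1$ and $u^0=-Kx/\kappa$ while the block runs, and $\kappa=u^0=0$ at other times. By Itô's formula, $\Pi x$ is a martingale, and $d\langle\Pi x,L\rangle=(\Lambda-K\Sigma)x\,dt$ while the block runs. Thus for every admissible $u$,
$$\mathbb E\Big[Gx(T)\int_0^T\kappa u\,dL+\int_0^Tu^0u\,dt\Big]=0.$$
This is the first order condition for (23). So $u^0$ is optimal and $D=x(T)$. Taking $u=u^0$ gives $J_0(u^0)=2$, whence $\mathbb ED^2\le2$. By (1), $D$ has all moments.

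Consider the event that each of the $k$ consecutive intervals of length $\tau$ contains exactly one jump in $E$ and none in $A$. On this event the block runs to the end, and the jumps in $E$ multiply $|x|$ by at least $(Kz_0-1)^k$. The remaining factor of the stochastic exponential is independent of these jumps. It tends to $1$ in probability as $r\to0$, since $K^2\tau\to0$ and $K\tau\to0$. The probability of no jump in $A$ is $e^{-k/(4N)}>2^{-k}$. So for small $r$,
$$\mathbb P\big(|D|\ge(Kz_0/3)^k\big)\ge\big(\tfrac12\nu(E)\tau\big)^k.$$
By (26), $\sup_\lambda\lambda^s\mathbb P(|D|\ge\lambda)\ge2^k$.

*Mixing the blocks.* The time of the first jump in $E$ has a density. So $\mathcal F_{T/2}$ contains disjoint events $\Omega_j$ with any prescribed probabilities $\pi_j$ of small enough sum. On $\Omega_j$ run a block with $2^k\pi_j\ge j$. Elsewhere put $\kappa=0$ and $G=2$. Then (25a) holds.

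To get (25b), make the choices in order. The first $j$ blocks have all moments, so for some $\lambda_j>j$ they contribute at most $\frac12\lambda_j^{-j}$. Take the later probabilities so small that $2\sum_{i>j}\pi_i\le\frac12\lambda_j^{-j}$.

Since $N$ is the same in all blocks, the problem with $f=-u^2$ and $g=-Gx^2-\Psi_0(x)$ is smooth concave. By Lemma 2.1, $V(0,\cdot)\notin\mathrm{Lip}(s)$.

**Example 2.3 (Deterministic data).** Suppose $\beta>1$. We can choose the scalar $L$ with index $\beta$ and with positive jumps. Without a Gaussian part, a component or its negative will do. With one, the combinations lacking a Gaussian part and those lacking jumps form two proper subspaces, which we avoid.

Let $\mathbb Ee^{i\theta L(t)}=e^{-t\psi(\theta)}$ and $\phi=\operatorname{Re}\psi$. The Lévy–Khintchine formula and the Cauchy–Schwarz inequality give

$$|\psi''|\le1,\qquad|\psi'|^2\le2\phi. \tag{27}$$

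Let $1<\beta_1<\beta$. Then $\phi(\theta)/\theta^{\beta_1}$ is unbounded as $\theta\to\infty$. With a Gaussian part this is clear. Otherwise it follows from $\int_1^\infty\phi(\theta)\theta^{-1-a}d\theta\ge c\int_{|z|\le1}|z|^ad\nu=\infty$ for $\beta_1<a<\beta$. At the first point where the ratio reaches a given high level, its derivative is nonnegative. So there are arbitrarily large $\theta$ with

$$\phi(\theta)\ge\theta^{\beta_1},\qquad\phi'(\theta)\ge\phi(\theta)/\theta. \tag{28}$$

*The problem.* Let $\kappa:[0,T]\to[0,1]$ be smooth, equal to $0$ on $[0,T/2]$ and to $1$ on $[3T/4,T]$. The state is $(x,y,w)\in\mathbf C\times\mathbf R\times\mathbf R$, the control is $u\in\mathbf C$, and

$$dx=\kappa(t)u\,dL,\qquad dy=w\,dL,\qquad dw=\kappa(T-t)w\,dL. \tag{29}$$

Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We shall choose numbers $w_j$, more than $4$ apart, and $\omega_j\in[-1,1]$. Put $a(y,w)=\sum_j\chi(w-w_j)e^{i\omega_jy}$ and

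$$f=-|u|^2,\qquad g=-|x|^2-y^2-w^2-\Psi_0(x)-\varepsilon_0\chi(|x|)\operatorname{Re}\big(a(y,w)x^2\big). \tag{30}$$

Each derivative of the last term is bounded by $C\varepsilon_0$, whatever the $w_j$ and $\omega_j$. So we can fix $\varepsilon_0\in(0,\frac18]$ that makes $g$ concave. The maximized Hamiltonian is a quadratic polynomial and is affine in the state. Thus the problem is smooth concave.

Start from $y=0$ and $w=1$, and put $R=w(T/2)=w(T)$. Up to an additive constant we are in the setting of Lemma 2.1, with $e=1\in\mathbf C$ and
$$x^\top Gx=|x|^2+\varepsilon_0\operatorname{Re}(ax^2),\qquad\Psi=\Psi_0-\varepsilon_0(1-\chi(|x|))\operatorname{Re}(ax^2),$$
where $a=a(y(T),R)$. This $\Psi$ satisfies (24).

*Solution of the quadratic problem.* Condition on $\mathcal F_{T/2}$. If $|R-w_j|\ge2$ for all $j$, then $u=0$ is optimal and $D=1$. Otherwise, for the relevant $j$, put $\theta=\omega_jR$ and $\Theta=e^{i\omega_jy}$. We look for a value of the form
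$$P(t)|x|^2+\operatorname{Re}(Q(t)\Theta x^2).$$
With $\psi$ evaluated at $\theta$, the drift of $\Theta x^2$ is $\Theta(-\psi x^2+2i\psi'\kappa xu+\psi''\kappa^2u^2)$. So we must minimize
$$a_1|u|^2+\operatorname{Re}(a_2u^2)+2\operatorname{Re}(a_3u),$$
where $a_1=1+\kappa^2P$, $a_2=\kappa^2\psi''Q\Theta$ and $a_3=i\kappa\psi'Q\Theta x$. The minimizer solves $a_1\bar u+a_2u+a_3=0$. With $\Delta=a_1^2-|a_2|^2$, the minimum is $(\operatorname{Re}(\bar a_2a_3^2)-a_1|a_3|^2)/\Delta$. Comparing coefficients gives

$$\dot P=\frac{a_1\kappa^2|\psi'|^2|Q|^2}{\Delta},\qquad\dot Q=\Big(\psi+\frac{\kappa^4\overline{\psi''}\,(\psi')^2|Q|^2}{\Delta}\Big)Q, \tag{31}$$

with $P(T)=1$ and $Q(T)=\varepsilon_0\chi(R-w_j)$.

As long as $P\ge\frac12$ and $|Q|\le\frac14$, the fraction in the second equation has modulus at most $\phi/2$, by (27). Solving backwards, we get
$$Q(T)e^{-\frac32\phi(T-t)}\le|Q(t)|\le Q(T)e^{-\frac12\phi(T-t)},\qquad1-3\varepsilon_0^2\le P(t)\le1,$$
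where $\phi=\phi(\theta)$. So the solution exists on $[T/2,T]$. By Itô's formula, the resulting linear feedback is optimal and its conditional cost is at most $1+\varepsilon_0$. Hence $\mathbb E[|D|^2\mid\mathcal F_{T/2}]\le2$.

The feedback satisfies $\frac13|a_3|\le|u|\le2|a_3|$. By the upper bound, all conditional moments of $D$ are bounded when $R$ stays bounded.

Now suppose $|R-w_j|\le1$ and $\phi(\theta)\ge4/T$. The lower bound gives $|u|\ge c|\psi'(\theta)||x|$ on $[T-1/\phi(\theta),T]$. For $m\ge2$ and vectors $x,z$ we have
$$|x+z|^m\ge|x|^m+m|x|^{m-2}x\cdot z+c_m|z|^m.$$
So $|x|^m$ is a submartingale. Since $\nu\ne0$, its drift on that interval is at least $c|u|^m$. Therefore

$$\mathbb E[|D|^m\mid\mathcal F_{T/2}]\ge\exp\big(c\,|\psi'(\theta)|^m/\phi(\theta)\big), \tag{32}$$

with $c>0$ independent of $j$.

*Choice of the parameters.* Take $z_0>0$ with $\nu((z_0,\infty))>0$. The stochastic exponential $R$ is a product of two independent factors. The first comes from the jumps larger than $z_0$, and is at least $(1+z_0)^k$ with probability at least $c^k/k!$. The second has nonzero mean. Hence for large $\theta$,
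$$\pi:=\mathbb P(|R|\ge\theta)\ge e^{-C\log^2\theta}.$$
Since $\mathbb ER^2<\infty$, at least half of this probability lies in $\{|R|\le C\pi^{-1/2}\}$. So some interval of radius $1$, whose centre has modulus at least $\theta$, has probability at least $c\pi^{3/2}$.

Let $1<\beta_j\uparrow\beta$. Choose large $\theta_j\to\infty$ satisfying (28) with exponent $\beta_j$. Then choose $w_j$ and $\omega_j$ with
$$|w_j|\ge\theta_j,\qquad\mathbb P(|R-w_j|\le1)\ge e^{-C\log^2\theta_j},\qquad\omega_j=\theta_j/w_j.$$
After step $j$, choose $\lambda_j>j$ so that the first $j$ intervals contribute at most $\frac12\lambda_j^{-j}$ in (25b). Then take $\theta_{j+1}>|w_j|+4$ so large that $2\,\mathbb P(|R|\ge\theta_{j+1}-2)\le\frac12\lambda_j^{-j}$. This gives (25b).

If $|R-w_j|\le1$, then $|\theta-\theta_j|\le1$. By (27), both $\phi'$ and $\sqrt\phi$ are $1$-Lipschitz. So for large $j$, $\phi(\theta)$ is within a factor $4$ of $\phi(\theta_j)$, and $|\psi'(\theta)|\ge\phi(\theta_j)/(2\theta_j)$. Now (32) gives
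$$\mathbb E|D|^m\ge\exp\big(c\,\theta_j^{\beta_j(m-1)-m}-C\log^2\theta_j\big).$$
If $m>\beta'$, then $\beta(m-1)>m$, and the right side tends to infinity. Thus $D\notin L^m$ for all $m>\beta'$, and (25a) holds for all $s>\beta'$. By Lemma 2.1 we have shown:

**Theorem 2.4.** *Assume (1) and $\beta>1$. There is a smooth concave problem in $\mathbf R^4$, with linear dynamics and deterministic $C^\infty$ data, such that $V(0,\cdot)$ belongs to no class $\mathrm{Lip}(s)$ with $s>\beta/(\beta-1)$. In particular, $V(0,\cdot)\notin C^3$ if $\beta>3/2$.*

**Proof of Theorem 1.1, (ii) $\Rightarrow$ (i).** If $L$ has a Gaussian part, then $\beta'=2<s$, and Theorem 2.4 contradicts (ii). If it has none and (5) fails, Example 2.2 contradicts (ii). $\square$

## 3 Relation to dynamic programming

We now derive the properties that are assumed in [7, Section 2]. Consider a smooth concave problem with deterministic data, where $b,\eta,\sigma,f,\hat u$ are jointly continuous. Let $\beta<2$, let $k$ be an integer with $2\le k<\beta'$, and fix $s\in(k,\beta')$.

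By uniqueness, the solution of (7) from $(t,x)$ depends only on the increments of the noise after $t$. So $p(t)$ is deterministic, and equals $\nabla V(t,x)$ by (19). This identity and $V=I$ extend to square integrable initial states, first for simple ones and then by (9). Hence along the solution, for $t<t_1$,

$$p(t_1)=\nabla V(t_1,X(t_1)),\qquad V(t,x)=\mathbb E\Big[\int_t^{t_1}f\,d\tau+V(t_1,X(t_1))\Big]. \tag{33}$$

The system (7) is itself of the form (8), with the bounded sources $\nabla\hat H(t,0,0)$ and $\nabla g(0)$. For $2<m<s$, Lemma 1.4 and Hölder's inequality give
$$\mathbb E\int_t^{t_1}(|v|^2+|f|)\,d\tau\le C(1+|x|^2)(t_1-t)^{1-2/m}.$$
So by (33), $V$ is continuous in $t$, locally uniformly in $x$. By the bounds in Theorem 1.1 and the Arzelà–Ascoli theorem, its $x$-derivatives up to order $k$ are jointly continuous. The first identity in (33) then holds at all times, and comparing jumps gives

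$$p(t)=\nabla V(t,X(t)),\qquad r(t,z)=\nabla V(t,X(t^-)+\eta z)-\nabla V(t,X(t^-)). \tag{34a}$$

Define
$$\mathcal J(t,x,\eta)=\int\{V(t,x+\eta z)-V(t,x)-\nabla V(t,x)\cdot\eta z\}\,d\nu(z).$$
This function is concave and $C^2$ in $\eta$, with bounded Hessian. By (34a), $\zeta(t)$ solves, at $x=X(t^-)$, the equation

$$\zeta-\mathcal J_\eta\big(t,x,h_\zeta(t,x,\nabla V(t,x),\zeta)\big)=0. \tag{35}$$

The Jacobian of the left side has the form $I+PQ$, with $P,Q$ bounded, symmetric and nonnegative. Its inverse
$$I-P^{1/2}(I+P^{1/2}QP^{1/2})^{-1}P^{1/2}Q$$
is bounded. By Hadamard's global inverse function theorem, (35) has a unique solution $\zeta^*(t,x)$, which is continuous and of linear growth. So the optimal control is the continuous feedback

$$u^*(t,x)=\hat u\big(t,x,\nabla V(t,x),\zeta^*(t,x)\big). \tag{36}$$

Apply Itô's formula to $V(t_1,X(\cdot))$ in (33), divide by $t_1-t$, and let $t_1\downarrow t$. This shows that $V$ has a continuous right derivative in $t$. Hence $V$ is $C^1$ in $t$, and

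$$\frac{\partial V}{\partial t}+\max_{u\in U}\Big\{f+b\cdot\nabla V+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2V)+\mathcal J(t,x,\eta(t,x,u))\Big\}=0. \tag{37}$$

The maximum is attained at $u^*$ for two reasons: $\mathcal J$ lies below its tangent of slope $\zeta^*$, and $u^*$ maximizes $f+b\cdot\nabla V+\eta\cdot\zeta^*$.

It remains to find $q$. Let $\Delta B=B(t+\delta)-B(t)$, and write $\mathbb E_t$ for conditional expectation. Up to $o(\delta)$ in $L^1$,
$$\mathbb E_t\int_t^{t+\delta}q\,d\tau=\mathbb E_t\big[\{\nabla V(t+\delta,X(t+\delta))-\nabla V(t+\delta,X(t))\}\Delta B^\top\big].$$
Since $D^2V$ is uniformly continuous in $x$, we can mollify $\nabla V$ with an error whose Lipschitz constant is at most $\varepsilon$. As $|v|\le C(1+|X|)$ by (36), this changes the right side by $O(\varepsilon\delta)$. Apply Itô's formula to the mollified function, and let $\delta\to0$ and then $\varepsilon\to0$. We get, almost everywhere,

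$$q(t)=D^2V(t,X(t))\,\sigma(t,X(t)). \tag{34b}$$

In summary:

**Theorem 3.1.** *Assume (1) and $\beta<2$. Consider a smooth concave problem with deterministic data and jointly continuous $b,\eta,\sigma,f,\hat u$. Then $V\in C^{1,k}$ for every integer $k<\beta'$, meaning that $\partial V/\partial t$ and the $x$-derivatives up to order $k$ are continuous. The HJB equation (37) holds classically, the Markov control (36) is optimal, and the adjoint processes are given by (34). In particular, $V\in C^{1,3}$ if $\beta<3/2$.*

## 4 An application to finance

Let $L$ be scalar and without Gaussian part, with $\mathbb EL(1)^2=1$. Consider a bond with interest rate $\rho_t$ and a stock with return $\mu_t\,dt+\vartheta_t\,dL(t)$. The processes $\rho,\mu,\vartheta$ are bounded and predictable, and $\vartheta$ is bounded away from zero. They may depend on the untraded noise $B$. If $u$ is the amount held in the stock, the wealth obeys

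$$dX=\{\rho_tX+(\mu_t-\rho_t)u\}\,dt+\vartheta_tu\,dL. \tag{38}$$

**Example 4.1 (Hedging under a convex loss).** Let $F\in L^2(\mathcal F_T)$ be a claim. Let $l$ be a smooth loss function with $l''\ge c>0$ and bounded derivatives of order $\ge2$. The minimal expected loss is

$$W(t,x)=\inf_u\mathbb E\big[l(X(T)-F)\big],\qquad X(t)=x. \tag{39}$$

With $l(x)=x^2$ and $F$ constant, this is the mean-variance problem of [7, Example 3.1] in a pure jump market.

The Hamiltonian of (39) is linear in $u$, so we first move part of the loss into a running cost. Put $\kappa(t)=\frac c2e^{\lambda(t-T)}$ and
$$f=-\kappa(t)\{(\lambda+2\rho_t)x^2+2(\mu_t-\rho_t)xu+\vartheta_t^2u^2\},\qquad g=\kappa(T)x^2-l(x-F).$$
Itô's formula for $\kappa X^2$ gives $W(t,x)=\kappa(t)x^2-V(t,x)$, with $V$ as in (3). For large $\lambda$ the quadratic form $f$ is uniformly negative definite, and $g$ is concave. By Remark 1.2 the problem is smooth concave. We obtain:

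**Theorem 4.2.** *In this market, assume (1), and let (5) hold for some $s>2$. Then $W(t,\cdot)\in\mathrm{Lip}(s)$ for every square integrable claim. If moreover $F\in L^m$ with $2<m<s$, then the optimal wealth and portfolio satisfy*
$$\mathbb E\Big[\sup|X|^m+\int_t^T|u|^md\tau\Big]<\infty.$$

*Proof.* The first statement follows from Theorem 1.1. For the second, write (7) in the form (8), with the single source $\xi=-l'(-F)\in L^m$. Then apply Lemma 1.4 and (A1). $\square$

**Remark 4.3.** Suppose (1) holds and the small jumps are of variance gamma or normal inverse Gaussian type. Then $\beta\le1$, so $W$ is infinitely differentiable in the initial capital, however irregular the claim. For tempered stable small jumps of index $\beta\in(1,2)$, we get every order below $\beta/(\beta-1)$. Section 2 shows that this bound is sharp for smooth concave problems as a class. We do not claim that it is sharp for the particular problem (39).

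## References

[1] D. APPLEBAUM, *Lévy Processes and Stochastic Calculus*, 2nd ed., Cambridge University Press, 2009.

[2] A. ARAUJO, *The once but not twice differentiability of the policy function*, Econometrica, 59 (1991), pp. 1383–1393.

[3] A. BENSOUSSAN, Z. HUANG, S. TANG, AND S. C. P. YAM, *Degenerate mean field type control with linear and unbounded diffusion, and their associated equations*, arXiv:2311.09138, 2023.

[4] A. BENSOUSSAN, Z. HUANG, S. TANG, AND S. C. P. YAM, *A class of degenerate mean field games, associated FBSDEs and master equations*, arXiv:2410.12404, 2024.

[5] R. M. BLUMENTHAL AND R. K. GETOOR, *Sample functions of stochastic processes with stationary independent increments*, J. Math. Mech., 10 (1961), pp. 493–516.

[6] J.-L. DUPRET AND P. CHERIDITO, *Deep Pontryagin learning for continuous-time stochastic control with jumps*, arXiv:2610.26718, 2026.

[7] N. C. FRAMSTAD, B. ØKSENDAL, AND A. SULEM, *Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance*, J. Optim. Theory Appl., 121 (2004), pp. 77–98. We use the numbering of the May 2005 revision.

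[8] A. FROMM, *The method of decoupling fields generalized to higher spatial derivatives*, arXiv:1804.10970, 2018.

[9] Y. HU AND S. PENG, *Solution of forward-backward stochastic differential equations*, Probab. Theory Related Fields, 103 (1995), pp. 273–283.

[10] D. KRAMKOV AND M. SÎRBU, *On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets*, Ann. Appl. Probab., 16 (2006), pp. 1352–1384.

[11] N. V. KRYLOV, *Controlled Diffusion Processes*, Springer-Verlag, New York, 1980.

[12] J. LI AND Q. WEI, *$L^p$ estimates for fully coupled FBSDEs with jumps*, Stochastic Process. Appl., 124 (2014), pp. 1582–1611.

[13] P. E. PROTTER, *Stochastic Integration and Differential Equations*, 2nd ed., Springer-Verlag, Berlin, 2005.
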